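\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\FAR}{\mathrm{FAR}}
\newcommand{\sFAR}{\mathrm{sFAR}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\vecop}{vec}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\Large A Short Proof of the $\chi^2$ Bound for Identification Robust
Subset Tests of Risk Premia}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main result of Kleibergen and Kong (2025) on
the subset factor Anderson-Rubin statistic. With $K$ factors, $N$ returns
and a Kronecker product covariance matrix, the statistic is a sum of $K$
characteristic roots. Its null distribution is asymptotically bounded by
$\chi^2(K(N-K+1))$, however weak the factors are. Since the statistic is a
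squared distance to the matrices of rank at most $K-1$, it suffices to
exhibit one such matrix that is close enough. We obtain it by projecting the
estimates on $K-1$ columns of their Gaussian approximation. A single
inequality then covers every identification strength. We need no density of
characteristic roots, no least favorable parameter sequence, no subsequences
and no separation of strong from weak factors.
\end{abstract}

\section{Introduction}

Risk premia in dynamic affine term structure models can be estimated by
linear regressions, as shown by Adrian et al.\ (2013). The usual tests based
on such regressions are unreliable when the matrix of factor loadings is
close to having reduced rank (e.g., Kleibergen (2009)). Kleibergen and Kong
(2025) therefore develop a factor Anderson-Rubin (FAR) test for the matrix
of time-varying risk prices, and a subset version (sFAR) for one of its
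rows. With $K$ factors and $N$ returns, projecting the joint test as in
Dufour and Taamouti (2005) requires $\chi^2(KN)$ critical values. Their main
result, Proposition 5.2, expresses the sFAR statistic through characteristic
roots and lowers the degrees of freedom to $K(N-K+1)$ without assuming
identification.\footnote{All numbering and all comparisons refer to the
version arXiv:2307.12628.}

Their proof extends the approach of Guggenberger et al.\ (2019). It argues
that strong identification is least favorable, approximates the joint
density of the roots of a noncentral Wishart matrix in that case (James
(1964), Muirhead (1978)), and expands the conditional density of the small
roots given the large ones.

Shorter arguments exist for related problems. Schott (1984) bounds functions
of the smallest roots in an exactly Gaussian model. Cragg and Donald (1993)
obtain a dominance result for the limiting distribution of their rank
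statistic. Closest to us, Guggenberger et al.\ (2012) bound the subset
Anderson-Rubin statistic, a single smallest root, by projecting a normal
vector off an independent matrix and conditioning on that matrix. The
Gaussian part of their argument is brief. The effort lies in allowing for
non-normal errors and estimated covariance matrices when the strength of
identification differs across directions. This is handled through convergent
subsequences of the nuisance parameters, as it is in Guggenberger et al.\
(2019, 2024) and Inoue et al.\ (2025).

We remove this part of the argument. We take the projection from a Gaussian
approximation of the estimates, where independence is exact, and apply it to
the estimates themselves. The bound then follows from the triangle
inequality. The conditioning step is that of Guggenberger et al.\ (2012),
used for $K$ columns instead of one. The general strategy of turning a
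finite-sample Gaussian bound on a minimum distance statistic into a uniform
asymptotic one appears in Andrews and Mikusheva (2016), whose bounds are
based on curvature. Our contribution is the direct construction in
(\ref{eq:key}) below. Beyond elementary facts, it uses only the Eckart-Young
and Skorokhod theorems.

Section 2 sets out the model and the assumptions. Section 3 states the
result, compares our proof with earlier ones and shows when the bound is
attained. Section 4 concludes, and the Appendix contains all proofs.

As to notation, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ the
spectral norm and $\sigma_{\min}(\cdot)$ the smallest singular value. Square
roots of positive definite matrices are symmetric. $P_Y$ is the orthogonal
projection on the column space of $Y$ and $M_Y=I-P_Y$. A standard normal
matrix has independent $N(0,1)$ entries. If $K=1$, blocks with $K-1$ rows or
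columns are absent, and the projection on no columns is zero.

\section{The term structure model}

The $K$ factors follow a stationary vector autoregression
$X_t=\mu+\Phi_1X_{t-1}+v_t$ with i.i.d.\ innovations, whose covariance
matrix $\Sigma_v$ is positive definite. The $N\geq K$ demeaned excess
returns satisfy
\[
R_t=\beta\Lambda_1\bar X_{t-1}+\beta\bar v_t+\bar e_t,\qquad t=1,\ldots,T,
\]
where bars denote deviations from sample means, $\beta$ is $N\times K$ and
$\Lambda_1$ is $K\times K$. Let $\hat v_t$ be the least squares residual of
the autoregression and $w_t=(\bar X_{t-1}',\hat v_t')'$. Then
\[
R_t=\Phi w_t+\tilde e_t,\qquad \Phi=\beta(\Lambda_1,\ I_K),\qquad
\tilde e_t=\bar e_t+\beta(\bar v_t-\hat v_t),
\]
and the least squares estimator of $\Phi$ is
\[
\hat\Phi=(\hat d,\ \hat\beta)=\frac1T\sum_{t=1}^TR_tw_t'\,\hat W^{-1},
\qquad \hat W=\frac1T\sum_{t=1}^Tw_tw_t'.
\]
The non-random parameters $\beta$ and $\Lambda_1$ may vary with $T$ in any
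way. This includes the (nearly) unspanned factors of Kleibergen and Kong
(2025, Assumption 3.1), whose loadings are zero or $O(T^{-1/2})$.

\begin{assumption}\label{as}
There are symmetric positive definite matrices $W$ and $\Omega$ of order
$2K$, with $\Omega_{11}=1$, and $\Sigma$ of order $N$ such that:

\noindent (a) $\hat W\to_pW$;

\noindent (b) $T^{-1/2}\sum_{t=1}^Tw_t\otimes\tilde e_t\to_d
N(0,\Omega\otimes\Sigma)$;

\noindent (c) $\hat\Omega\to_p\Omega$ and $\hat\Sigma\to_p\Sigma$, for
estimators that are symmetric with probability approaching one.
\end{assumption}

Assumption \ref{as} adds nothing to the setting of Kleibergen and Kong
(2025). Part (a) is the law of large numbers for the autoregression, with
$W=\mathrm{diag}(\mathrm{var}(X_t),\Sigma_v)$. Part (b) is their Assumption
5.1, and $\Omega_{11}=1$ is a normalization. Part (c) holds for the
estimators that they derive from a consistent estimator of
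$\Omega\otimes\Sigma$, as we verify in Appendix \ref{app:cov}. Their
Assumption 4.1 on the joint limit of the moments and the Jacobian is not
needed. Since
$\hat\Phi-\Phi=T^{-1}\sum_t\tilde e_tw_t'\hat W^{-1}$, parts (a) and (b)
give
\begin{equation}\label{eq:clt}
\sqrt T\vecop(\hat\Phi-\Phi)\to_dN(0,\Psi\otimes\Sigma),\qquad
\Psi=W^{-1}\Omega W^{-1}.
\end{equation}
By (a) and (c), $\hat\Psi=\hat W^{-1}\hat\Omega\hat W^{-1}$ is consistent
for $\Psi$.

\section{Identification robust subset testing}

Let $\hat Q_{XX}=T^{-1}\sum_t\bar X_{t-1}\bar X_{t-1}'$ and
$H=(I_K,\ -\Lambda_1')'$. By the normal equations for $\hat\Phi$, the sample
moment vector for $\Lambda_1$ is
\[
f_T=\frac1T\sum_{t=1}^T\bar X_{t-1}\otimes
(R_t-\hat\beta\hat v_t-\hat\beta\Lambda_1\bar X_{t-1})
=(\hat Q_{XX}\otimes I_N)\vecop(\hat\Phi H).
\]
The covariance estimator for $f_T$ implied by $\hat\Psi\otimes\hat\Sigma$ is
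$\hat V_{ff}=\hat Q_{XX}H'\hat\Psi H\hat Q_{XX}\otimes\hat\Sigma$, so
\begin{equation}\label{eq:far}
\FAR(\Lambda_1)=Tf_T'\hat V_{ff}^{-1}f_T
=T\tr\left[(H'\hat\Psi H)^{-1}H'\hat\Phi'\hat\Sigma^{-1}\hat\Phi H\right].
\end{equation}

Write $\lambda_1'$ for the first row of $\Lambda_1$ and $\Lambda_2$ for the
other $K-1$ rows, and partition $\beta=(\beta_1,\ \beta_2)$ accordingly. The
statistic for $\mathrm H_0:\lambda_1=\lambda_1^0$ is
\[
\sFAR(\lambda_1^0)=\inf_{\Lambda_2}\
\FAR\begin{pmatrix}\lambda_1^{0\prime}\\ \Lambda_2\end{pmatrix}.
\]
We write an infimum because a minimizer need not exist. Define the
$2K\times(2K-1)$ matrix
\[
A=\begin{pmatrix}I_K&0\\-\lambda_1^{0\prime}&0\\0&I_{K-1}\end{pmatrix},
\]
which has full column rank. Under $\mathrm H_0$,
\begin{equation}\label{eq:rank}
\Phi A=\beta_2(\Lambda_2,\ I_{K-1}),\qquad\text{so}\qquad
\rank(\Phi A)\leq K-1.
\end{equation}
The following is Proposition 5.2 of Kleibergen and Kong (2025).

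\begin{proposition}\label{prop:main}
(a) Whenever $\hat W$, $\hat\Omega$ and $\hat\Sigma$ are symmetric positive
definite, $\sFAR(\lambda_1^0)=T(\mu_1+\cdots+\mu_K)$, where
$\mu_1\leq\cdots\leq\mu_{2K-1}$ are the roots of
\begin{equation}\label{eq:poly}
\left|\mu A'\hat\Psi A-A'\hat\Phi'\hat\Sigma^{-1}\hat\Phi A\right|=0.
\end{equation}
(b) Under $\mathrm H_0$ and Assumption \ref{as}, for every $x$,
\[
\limsup_{T\to\infty}\Pr\left[\sFAR(\lambda_1^0)>x\right]\leq
\Pr\left[\chi^2(K(N-K+1))>x\right].
\]
No condition is placed on the rank, magnitude or convergence of $\beta$ or
$\Lambda_2$.
\end{proposition}

\begin{proof}
Given in Appendix \ref{app:main}.
\end{proof}

The bound is also uniform. Suppose that Assumption \ref{as} holds along
every sequence from a class of null distributions. For each $T$, choose a
member whose rejection probability is within $1/T$ of the supremum over the
class. Part (b), applied to this sequence, shows that the asymptotic size is
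at most the nominal level.

\subsection{Comparison with earlier proofs}

The sFAR statistic is the squared distance from a standardized version of
$\hat\Phi A$ to the matrices of rank at most $K-1$. Apart from factors that
tend to identity matrices, this version equals $\cM_T+Z_T$. Here $\cM_T$ is
non-random with rank at most $K-1$, and $Z_T$ is asymptotically standard
normal.

The obstacle is that $\cM_T$ need not converge. It diverges in the
directions of strong factors and stays bounded in the directions of weak
ones. A Gaussian bound therefore cannot simply be combined with the
continuous mapping theorem. To obtain a limit, the subsequence proofs make
the singular vectors converge, sort the singular values into bounded and
divergent ones, and rescale the latter.

We never take a limit of $\cM_T$, of the projection or of the roots.
Inequality (\ref{eq:key}) has the form
\[
\sqrt{\sFAR(\lambda_1^0)}\leq(1+o_p(1))(\xi_T+o_p(1)),
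\]
where $\xi_T^2$ is exactly $\chi^2(K(N-K+1))$ distributed for each $T$, and
neither remainder involves $\cM_T$. Non-normality costs only an additive
term because a projection does not increase norms. Covariance estimation
costs only a factor because multiplication does not increase rank.

The argument also covers all $N\geq K$. The joint density of the $2K-1$
roots exists only if $N\geq2K-1$, whereas the three-factor confidence sets
in Kleibergen and Kong (2025) use $N=K=3$.

\subsection{Sharpness of the bound}

Kleibergen and Kong (2025) also note that the bound is attained under strong
identification. The same construction proves this, at any rate of
divergence. Proposition \ref{prop:main} does not rely on it.

\begin{proposition}\label{prop:sharp}
Under $\mathrm H_0$ and Assumption \ref{as}, if $K=1$ or
$\sqrt T\sigma_{\min}(\beta_2)\to\infty$, then
$\sFAR(\lambda_1^0)\to_d\chi^2(K(N-K+1))$.
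\end{proposition}

\begin{proof}
Given in Appendix \ref{app:sharp}.
\end{proof}

\section{Conclusion}

Both properties of the sFAR statistic follow from viewing it as a squared
distance to the matrices of rank at most $K-1$. The closest such matrix
gives the characteristic roots, and one explicit competitor gives the
$\chi^2$ bound for all identification strengths at once. As in the original
result, the Kronecker product structure is a maintained assumption. It is
what allows the estimates to be standardized without changing their rank.

\appendix
\section{Appendix: Proofs}

We use two classical results.

\medskip\noindent\emph{Eckart and Young (1936).} For a real $N\times p$
matrix $\Xi$ and $0\leq r<p$, the minimum of $\|\Xi-B\|^2$ over all $B$ of
rank at most $r$ is the sum of the $p-r$ smallest eigenvalues of $\Xi'\Xi$.
It is attained by truncating the singular value decomposition of $\Xi$ after
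$r$ terms. The minimizer is unique if the $r$-th singular value exceeds the
next.

\medskip\noindent\emph{Skorokhod's representation} (Billingsley (1999),
Theorem 6.7). If random vectors satisfy $\zeta_T\to_d\zeta$, then some
probability space carries $\zeta_T^*$ and $\zeta^*$, distributed as
$\zeta_T$ and $\zeta$ respectively, with $\zeta_T^*\to\zeta^*$ almost
surely.

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

For an $N\times(2K-1)$ matrix $\Xi$, let
$\rho(\Xi)=\min\{\|\Xi-B\|:\rank(B)\leq K-1\}$. Put
\[
\hat G=A'\hat\Psi A,\qquad
\hat\Xi=\sqrt T\,\hat\Sigma^{-1/2}\hat\Phi A\hat G^{-1/2}.
\]

\paragraph{Proof of (a).}
Let $q$ range over the $(2K-1)\times K$ matrices of rank $K$. A matrix $B$
has rank at most $K-1$ exactly when $Bq=0$ for some $q$. Among the solutions
of $Bq=0$, the closest to $\Xi$ is $\Xi M_q$. Hence
\begin{equation}\label{eq:rho}
\rho(\Xi)=\min_q\|\Xi P_q\|.
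\end{equation}
When $\lambda_1=\lambda_1^0$, we have $H=A\pi$ with
$\pi=(I_K,\ -\Lambda_2')'$. So (\ref{eq:far}) equals $\|\hat\Xi P_q\|^2$ at
$q=\hat G^{1/2}\pi$. As $\Lambda_2$ varies, this yields the column space of
every $q$ for which the top $K\times K$ block of $\hat G^{-1/2}q$ is
invertible. Such $q$ are dense and $P_q$ is continuous in $q$, so
\[
\sFAR(\lambda_1^0)=\rho(\hat\Xi)^2.
\]
The eigenvalues of $\hat\Xi'\hat\Xi$ are $T$ times the roots of
(\ref{eq:poly}), and the Eckart-Young theorem gives (a).

\paragraph{Proof of (b).}
The condition in (a) holds with probability approaching one. Where it fails,
replace the three matrices by identity matrices, which affects no limit.
With $G=A'\Psi A$, write
\[
\hat\Xi=C_T(\cM_T+Z_T)D_T,
\]
where
\begin{align*}
\cM_T&=\sqrt T\,\Sigma^{-1/2}\Phi AG^{-1/2}, &
C_T&=\hat\Sigma^{-1/2}\Sigma^{1/2},\\
Z_T&=\sqrt T\,\Sigma^{-1/2}(\hat\Phi-\Phi)AG^{-1/2}, &
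D_T&=G^{1/2}\hat G^{-1/2}.
\end{align*}
By (\ref{eq:clt}) and the consistency of $\hat\Sigma$ and $\hat\Psi$,
$(Z_T,C_T,D_T)\to_d(Z,I_N,I_{2K-1})$ with $Z$ standard normal. By
Skorokhod's representation we may take this convergence to be almost sure.
Since $\cM_T$ is non-random, doing so preserves the distribution of
$\rho(\hat\Xi)$ for each $T$.

By (\ref{eq:rank}), for each $T$ there is a non-random orthogonal matrix $O_T$
whose first $K$ columns lie in the null space of $\cM_T$. Partition
\[
(\cM_T+Z)O_T=(U,\ Y),\qquad U:N\times K,\quad Y:N\times(K-1),
\]
suppressing the index $T$ on $U$ and $Y$. Since $ZO_T$ is standard normal,
$U$ is standard normal and independent of $Y$, and $Y$ has rank $K-1$ almost
surely. Given $Y$, the $K$ columns of $M_YU$ have independent
$\chi^2(N-K+1)$ squared lengths. Thus, for every $T$,
\begin{equation}\label{eq:chi}
\xi_T^2:=\|M_Y(\cM_T+Z)\|^2=\|M_YU\|^2\sim\chi^2(K(N-K+1)).
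\end{equation}

The matrix $B=C_TP_Y(\cM_T+Z_T)D_T$ has rank at most $K-1$. Therefore
\begin{equation}\label{eq:key}
\begin{split}
\rho(\hat\Xi)\leq\|\hat\Xi-B\|&=\|C_TM_Y(\cM_T+Z_T)D_T\|\\
&\leq\|C_T\|_2\|D_T\|_2\left(\xi_T+\|Z_T-Z\|\right).
\end{split}
\end{equation}
Here $\|C_T\|_2\|D_T\|_2\to1$ and $\|Z_T-Z\|\to0$. By (\ref{eq:chi}) and
Slutsky's lemma, the square of the last expression converges in distribution
to $\chi^2(K(N-K+1))$. This distribution is continuous, so (b) follows.
\hfill$\square$

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

We keep the construction above, and all limits are almost sure. If $K=1$,
then $\cM_T=0$ and $\rho(\hat\Xi)^2=\|\hat\Xi\|^2\to\|Z\|^2\sim\chi^2(N)$.

Let $K\geq2$. All singular values of $(\Lambda_2,\ I_{K-1})$ are at least
one, so (\ref{eq:rank}) gives
\[
\sigma_{\min}(Y)\geq
\frac{\sqrt T\,\sigma_{\min}(\beta_2)}{(\|\Sigma\|_2\|G\|_2)^{1/2}}-\|Z\|
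\to\infty.
\]
By (\ref{eq:rho}), there is a matrix $(q_1',\ q_2')'$ with orthonormal
columns and $q_1$ square such that
$\rho(\cM_T+Z)=\|Uq_1+Yq_2\|\leq\|U\|$. Then
\[
\sigma_{\min}(Y)\|q_2\|\leq\|Yq_2\|\leq2\|U\|\leq2\|Z\|,
\]
so $q_2\to0$ and $q_1'q_1=I_K-q_2'q_2\to I_K$. Moreover,
\[
\sigma_{\min}(q_1)\,\xi_T\leq\|M_YUq_1\|\leq\rho(\cM_T+Z)
\leq\|C_T^{-1}\|_2\|D_T^{-1}\|_2\,\rho(\hat\Xi)+\|Z_T-Z\|.
\]
The last step compares $\cM_T+Z$ with $C_T^{-1}\hat BD_T^{-1}$, where
$\hat B$ attains $\rho(\hat\Xi)$. Together with (\ref{eq:key}) and
$\xi_T\leq\|Z\|$, this yields $\rho(\hat\Xi)-\xi_T\to0$. Now apply
(\ref{eq:chi}). \hfill$\square$

\subsection{Verification of Assumption \ref{as}(c)}\label{app:cov}

Let $\hat S$ be a symmetric consistent estimator of $S=\Omega\otimes\Sigma$.
Let $\mathcal R$ be the rearrangement of entries that sends each Kronecker
product $F_1\otimes F_2$ of these dimensions to $\vecop(F_1)\vecop(F_2)'$.
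Following Van Loan and Pitsianis (1993), the estimators in Kleibergen and
Kong (2025) make $\vecop(\hat\Omega)\vecop(\hat\Sigma)'$ the leading term of
the singular value decomposition of $\mathcal R(\hat S)$, with
$\hat\Omega_{11}=1$.

Since $\mathcal R$ preserves the Frobenius norm, that leading term
corresponds to a Kronecker product $\tilde S$ closest to $\hat S$. Hence
$\|\tilde S-S\|\leq2\|\hat S-S\|\to_p0$. In terms of the $N\times N$ blocks
of $\tilde S$, we have $\tilde S_{11}\to_p\Sigma\neq0$. So the normalization
is possible with probability approaching one, and
\[
\hat\Sigma=\tilde S_{11}\to_p\Sigma,\qquad
\hat\Omega_{ij}=\tr(\tilde S_{ij})/\tr(\tilde S_{11})\to_p\Omega_{ij}.
\]
Because $\mathcal R(S)$ has rank one, $\tilde S$ is unique with probability
approaching one. Its transpose is a Kronecker product that is equally close
to $\hat S$. So $\tilde S$ is then symmetric, and so are $\hat\Sigma$ and
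$\hat\Omega$. \hfill$\square$

\end{document}
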